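# ARMIES, ROADS AND TOLLS

Claude

*Autonomous unpublished manuscript*

We ask how many moves per piece are needed to carry a large solid army across $\mathbf Z^m$, $m\ge 2$, when the pieces shift and jump as in Chinese checkers. The directions of movement may be any finite symmetric set containing the unit vectors. We show that, with one exception, a cube of $n^m$ pieces can be carried to a disjoint translate, displaced by a distance $d$, in $n^m+O(n^{m-1}+d)$ moves. When $d=o(n^m)$, almost every piece therefore moves exactly once. The exception is the plane with only its four axis directions. There, for a square alone on the board and $d\ge 2n$, the minimum lies between $\frac87n^2-O(n)$ and $\frac43n^2+O(d)$ moves.

---

Suppose that a solid block of checkers must be carried to another part of an unbounded board. Every piece has to move at least once. Since one jump can cover any distance, it is conceivable that little more is needed. But a piece can jump away only over a neighbor, and that neighbor must eventually leave too. From a lone row, for example, alternate pieces can jump out along the row, after which the others are stranded. We will determine on which boards this difficulty can be overcome.

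A *board* is the lattice $\mathbf Z^m$, $m\ge2$, together with a finite set $S=-S$ of nonzero integer vectors that includes the unit vectors $e_1,\dots,e_m$. A *placement* is a finite set of sites, each holding one of our indistinguishable pieces. For $u\in S$, a piece at $x$ may *shift* to $x+u$ if that site is empty. It may *hop* to $x+2u$ if that site is empty and another piece stands at $x+u$. A *jump* is a chain of hops by one piece, and each shift or jump counts as one *move*.

The *square board* has $m=2$ and $S=\{\pm e_1,\pm e_2\}$. Adding one diagonal direction gives the rules of Chinese checkers, and adding both gives those of Halma. We write $T(X,Y)$ for the minimum number of moves leading from $X$ to $Y$. Moves are reversible, so $T$ is symmetric.

Earlier work holds the number of pieces fixed. Benjamin (1990) introduced his turnpike theory with the game on the square board. He showed, under finiteness and other assumptions on the rules, that a long trip can be made within an additive constant of optimality by repeating a few patterns of movement. The constant may depend on the army. Auslander, Benjamin and Wilkerson (1993) showed that, with axis directions, only certain armies of one, two or four pieces can sustain one unit of progress per move. Miller and Benjamin (2021) proved that five or more pieces on the square board can sustain at most $2/3$. These results concern the cost per unit of distance.

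Closest to our problem is the work of Bell (2009), who found optimal transfers of small armies on bounded boards by computer search. Carrying a $3\times3$ block across a $9\times9$ board, for instance, takes 25 moves under either the square or the Chinese checkers rules, and 16 under the Halma rules. Bell also noted the lower bound obtained by adding the number of pieces to the gap between the camps. In a different model, where a piece may slide along any empty path in one move, one move per piece always suffices (Călinescu, Dumitrescu and Pach 2008). In that model no piece needs help from another.

We let the army grow, and call the number of moves beyond one per piece the *toll*. Consider a cube of $p$ pieces, alone on the board, displaced by a distance that is at least twice its side but is $o(p)$. On every board but the square board the toll is $o(p)$ (Theorem 2), so Bell's lower bound is asymptotically exact. The result extends to other solid shapes (Theorem 3). On the square board the toll is asymptotically between $p/7$ and $p/3$ (Theorem 4). We do not determine its exact value there.

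Throughout, $|v|$ is the maximum norm, and a set of sites is *connected* if it is connected by unit steps. Constants in $O(\cdot)$ depend only on the board unless we say otherwise.

## 1. ROADS AND BRUTE FORCE

Our trajectories will build two roads, send nearly all of the pieces along them, and then take the roads up again. In this section we show that the building and the clearing up are cheap.

### 1.1. Lanes and Roads

The first observation is a standard one about indistinguishable pieces.

**Claim 1.** *If $s\in X$ and $t\notin X$, then $(X\setminus\{s\})\cup\{t\}$ can be reached from $X$ in $\|s-t\|_1$ shifts.*

**Proof.** We use induction on the distance, the case of distance one being clear. Let $s'$ follow $s$ on a shortest lattice path to $t$. If $s'$ is empty, shift from $s$ to $s'$ and then relocate $s'$ to $t$. If $s'$ is occupied, relocate $s'$ to $t$ first and then shift from $s$ to $s'$. ∎

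Following Bell, we call the residue of a site modulo $2\mathbf Z^m$ its *type*. Jumps preserve types. The *parity* of a site is that of the sum of its coordinates.

A *lane* in a placement is a sequence of empty sites in which consecutive sites differ by a vector in $2S$ and have an occupied midpoint. An additional piece, set down at one end of a lane, can reach the other end in at most one move.

A *cell* is a translate of $\{0,1\}^m$. A *road* is a set $V+\{0,1\}^m$ with $V$ finite and connected. A road is *paved for* a given parity if its sites of that parity are empty and its other sites are occupied. Roads are thickened versions of the ladders familiar to players. As with ladders (see Bell 2009), we will need two of them to serve all types.

**Claim 2.** *In a paved road, any two empty sites of the same type are joined by a lane within the road.*

**Proof.** Each cell contains exactly one site of the given type. When the cell slides by $e_i$, this site either stays fixed or advances by $2e_i$. In the latter case the midpoint lies in the cell and has the opposite parity, so it is occupied. Now slide the cell along a path in $V$. ∎

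### 1.2. Brute Force at Linear Cost

Shifts alone cost the number of pieces times the distance that they travel. Jumps reduce this to a linear bound, whatever other pieces are in the way.

**Theorem 1 (Linear Brute Force Theorem).** *On any board, if $|X|=|Y|$ and the placements $X$ and $Y$ agree outside a finite connected set $W$, then $T(X,Y)=O(|W|)$.*

**Proof.** Tile $\mathbf Z^m$ by the cells $2z+\{0,1\}^m$. The tiles that meet $W$ are connected through shared faces. Traversing a spanning tree gives a walk $C_1,\dots,C_\lambda$ through all of them, with $\lambda\le2|W|$. Any face-connected union of tiles is a road. In this proof, "paved" means paved for even parity, and $g=2^{m-1}$ is the number of pieces in a paved tile.

At stage $j$, list the $k$ distinct tiles among $C_1,\dots,C_j$ from the most recently visited to the least. Each initial segment of this list consists of the tiles in a final stretch of $C_1,\dots,C_j$, and so is connected. Suppose that $X$ has $gk+D$ pieces in the listed tiles, and put
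$$a=k-\lceil |D|/g\rceil\ge0 .$$
Let $X_j$ agree with $X$ outside the listed tiles, and arrange the $gk+D$ pieces inside them as follows.

- The first $a$ tiles are paved.
- The tiles after position $a+1$ are full if $D>0$ and empty if $D<0$.
- If $D\ne0$, tile $a+1$ holds the remaining pieces on its lexicographically first sites. Their number lies between $0$ and $2g$.

By Claim 1, $T(X,X_1)=O(1)$. We assert that also $T(X_j,X_{j+1})=O(1)$.

In passing to stage $j+1$, the tile $C_{j+1}$ goes to the head of the list, and the position of every other tile increases by $0$ or $1$. The number $D$ changes by at most $g$, and $a$ increases by $0$, $1$ or $2$. Let $P$ be the union of the first $a-1$ tiles of the old list, with $P$ empty if $a\le1$. Then $P$ is paved in both $X_j$ and $X_{j+1}$.

If some tile has old position at least $a+4$, then $|D|>3g$ and $D$ keeps its sign. Every such tile other than $C_{j+1}$ is therefore full in both placements or empty in both. Hence $X_j$ and $X_{j+1}$ differ only outside $P$, and only in $C_{j+1}$ and the tiles with old positions $a,\dots,a+3$. Since initial segments are connected and $C_{j+1}$ adjoins $C_j$, these tiles lie within a bounded distance of $P$, or of one another if $P$ is empty.

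Pair the boundedly many sites $s\in X_j\setminus X_{j+1}$ with the sites $t\in X_{j+1}\setminus X_j$. If $P$ is empty, apply Claim 1 to each pair. Otherwise, use Claim 1 to relocate $s$ to a nearby site of type $0$ in $P$, use Claim 2 to jump to such a site near $t$, and use Claim 1 again to reach $t$. This proves the assertion.

Thus $T(X,X_\lambda)=O(|W|)$. Given the walk, $X_\lambda$ depends only on $|X|$ and on the part of $X$ outside the visited tiles. So $Y_\lambda=X_\lambda$, and reversing the trajectory from $Y$ completes the proof. ∎

## 2. ONE MOVE PER PIECE

An *$n$-cube* is a translate of $\{0,\dots,n-1\}^m$. We call $(X,Y)$ a *transfer* of the $n$-cube $Q$ by $v$ if
$$Q\subseteq X,\qquad (Q+v)\cap X=\emptyset,\qquad Y=(X\setminus Q)\cup(Q+v).$$
Necessarily $|v|\ge n$. The pieces outside $Q$ are arbitrary.

### 2.1. Schedules

We will take the cube apart half a row at a time. A *row* is a set $x+\mathbf Ze_1$, and a *half-row* is a set $H=x+2\mathbf Ze_1$. The *partner* of $H$ is $H+e_1$. All sites of a half-row have the same type.

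A *schedule* assigns to every half-row a time $\tau(H)\in\mathbf R\cup\{-\infty\}$, with partners receiving different times. We call $H$ *free* if either
$$\tau(H)<\tau(H+e_1),\tag{1}$$
or, for some $u\in S$,
$$\tau(H+2u)<\tau(H)<\min\{\tau(H+u),\ \tau(H+2u+e_1)\}.\tag{2}$$
Under (1), the pieces of $H$ can leave along their own row. Under (2), they can hop into a half-emptied row and leave along that one. The other half-rows are *tolled*.

A *bundle* is a union of rows whose cross-section is a box in $\mathbf Z^{m-1}$. A schedule has *toll rate at most $\varphi$* if every bundle with cross-sectional sides at most $n$, containing $h$ half-rows, has at most $\varphi h+O(n^{m-2})$ tolled half-rows.

### 2.2. From Schedules to Trajectories

**Claim 3.** *If a board has a schedule with toll rate at most $\varphi$, then every transfer of an $n$-cube by $v$ satisfies*
$$T(X,Y)\le(1+2\varphi)n^m+O(n^{m-1}+|v|).$$

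**Proof.** Take $Q=\{0,\dots,n-1\}^m$. Intervals below are intervals of integers. Put $r=C(n^{m-1}+|v|)$, where the constant $C\ge2$ is large enough that $r$ bounds the total size of the two roads below, whatever the value of $w$.

If $n$ is bounded or $r>n^m/8$, apply Theorem 1 to the two cubes and a path between them, obtaining $T(X,Y)=O(r)$. Otherwise, let $w$ be the largest even integer with $wn^{m-1}\le n^m-2r$. Then $n/2\le w\le n-4$.

*Laying out the roads.* With $F=[2,n-3]^{m-1}$, define a box and its two *end plates* by
$$J=[2,w+1]\times F,\qquad L=\{0,1\}\times F,\qquad R=\{w+2,w+3\}\times F.$$
We need two disjoint roads that avoid $J$ and $J+v$, each containing one end plate of each box. We form a road by sliding a cell from one plate to another. Exchanging $X$ and $Y$ replaces $v$ by $-v$, so two cases suffice.

First, suppose that $v_i\ge n$ for some $i\ge2$. The four layers $x_i=n-2,\dots,n+1$ lie between the boxes. Join $R$ to $R+v$ by sliding along $e_i$, then along a shortest path within two of these layers, and then along $e_i$ again. Join $L$ to $L+v$ in the same way, using the other two layers. Give $R$ the lower two layers if $v_1\ge0$, and the upper two if $v_1<0$. In every layer, the road from $L$ then has smaller first coordinates than the road from $R$, so the roads are disjoint.

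Second, suppose that $v_1\ge n$ and $|v_i|<n$ for all $i\ge2$. Join $R$ to $L+v$ by a shortest route within the region $w+2\le x_1\le v_1+1$, $x_2<2n$. From each of $L$ and $R+v$, slide a cell along $e_2$ to the layers $x_2\in\{2n,2n+1\}$, and join the two cells there. These roads are also disjoint.

We will pave one road for each parity.

*Choosing the main body.* Let $k$ be the largest even integer with $2^m(k+2)\le n-3$, and let
$$G=\mathbf Z\times[2,k+1]\times[2,n-4]^{m-2}.$$
Number the vectors $t\in\{0,1\}^m$ by $\nu(t)=0,\dots,2^m-1$, with $\nu(0)=0$, and put $z_t=t+\nu(t)(k+2)e_2$. The $2^m$ bundles $G+z_t$ are disjoint, all their rows pass through $J$, and $z_t\equiv t\pmod 2$. Let $B$ be the part of $J$ that they cover. The set $Q\setminus B$ is connected and
$$2r\le|Q\setminus B|=O(r).$$

Form $X'$ from $X$ by paving the two roads and then restoring the total number of pieces. To restore it, delete pieces from $Q\setminus B$ or add pieces to $(Q\setminus B)+v$, in either case off the roads. At most $r$ changes are needed, and at least $r$ sites of each kind are available. Put $Y'=(X'\setminus B)\cup(B+v)$.

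The union of the roads, $Q\setminus B$ and $(Q\setminus B)+v$ is connected and has $O(r)$ sites. Outside it, $X'$ agrees with $X$ and $Y'$ agrees with $Y$. By Theorem 1,
$$T(X,X')+T(Y',Y)=O(r).\tag{3}$$

*Ordering the departures.* Let $N=|B|$. We will list the sites of $B$ as $s_1,\dots,s_N$ and choose *launch sites* $s_1',\dots,s_N'$ with these properties.

(a) When the roads are paved, $s_1,\dots,s_i$ are empty and the rest of $B$ is occupied, a lane leads from $s_i'$ to the road paved for its parity. The lane and its midpoints lie in $B$ and the end plates.

(b) $\sum_i\|s_i-s_i'\|_1\le\varphi N+O(n^{m-1})$.

(c) The types of $s_1',s_2',\dots$ repeatedly run through all $2^m$ types in any one order that we prescribe.

Begin with the bundle $G$. Remove its half-rows in order of $\tau$, breaking ties arbitrarily. Each has $w/2$ sites in $J$.

Suppose that a stretch of a row has its sites of one parity empty and the others occupied, and that it reaches the end plate paved for that parity. The alternation then continues into the plate, so the stretch is a lane to the road. In particular, once exactly one half of a row has been removed, every site of that half in $J$ has a lane to the road. Now consider the next half-row $H$.

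If (1) holds, remove the pieces of $H$ in order, starting nearest the plate paved for the parity of $H$. Take $s'=s$.

If (1) fails but (2) holds for some $u$ with $H+2u\subseteq G$, then $H+u$ is still occupied in $J$, and $H+2u$ is the only half removed from its row. When $s+2u\in J$, take $s'=s$, and use the lane that passes to $s+2u$ and continues along that row. For the $O(1)$ other sites $s$ of $H\cap J$, let $s'$ be a nearest site of $(H+2u)\cap J$, which is at distance $O(1)$. All these launch sites have the type of $H$.

In the remaining case, the partner of $H$ is already gone. Remove the pieces of $H$ in order, starting farthest from the plate paved for the parity of $H+e_1$. Let $s'$ be the neighbor of $s$ in the direction of that plate. These launch sites have the type of $H+e_1$.

Property (a) holds in all three cases. The last case occurs only for tolled half-rows and for $O(n^{m-2})$ half-rows near the boundary of $G$. If $G$ has $h$ half-rows, the sum of the distances $\|s-s'\|_1$ is therefore at most
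$$\frac w2\bigl(\varphi h+O(n^{m-2})\bigr)+O(h)=\varphi\,|G\cap J|+O(n^{m-1}).$$

In the bundle $G+z_t$, use the translated order of half-rows, and treat $H+z_t$ by the same case as $H$. The type of its $j$th launch site is that of the $j$th launch site of $G$ plus $t$. Thus the $j$th launch sites of the $2^m$ bundles include each type exactly once. Each lane uses only the rows of its own bundle, so we may interleave the bundles in rounds, taking one piece from each in whatever order we please. This gives (a), (b) and (c).

*Matching departures with arrivals.* Apply the same construction to $B+v$, with the reverse order of types, obtaining sites $y_i$ and launch sites $y_i'$. Then $s_i'$ and $y'_{N+1-i}$ have the same type. Starting from $X'$, we carry $s_i$ to $y_{N+1-i}$ for $i=1,\dots,N$.

At step $i$, imagine lifting the piece off $s_i$. The empty sites of $B$ are then $s_1,\dots,s_i$, and those of $B+v$ are $y_1,\dots,y_{N+1-i}$. By (a) at both ends and Claim 2, a lane joins $s_i'$ to $y'_{N+1-i}$. By Claim 1, the step therefore takes at most
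$$\|s_i-s_i'\|_1+1+\|y'_{N+1-i}-y_{N+1-i}\|_1$$
moves. Summing and using (b), we obtain
$$T(X',Y')\le(1+2\varphi)N+O(n^{m-1}).$$
Together with (3), this proves the claim. ∎

### 2.3. Schedules Without Tolls

**Claim 4.** *Every board other than the square board has, after a possible exchange of coordinates, a schedule in which all half-rows are free.*

**Proof.** *Case 1: $m\ge3$, or $m=2$ and $S$ contains $(1,1)$ or $(-1,1)$.*

Put $b=e_2$. If $m\ge3$, let
$$c=e_3,\qquad \chi(x)=2x_1+x_2-x_3 \bmod 4,\qquad \ell(x)=x_2+x_3.$$
If $m=2$, let $c$ be the given diagonal vector, and let
$$\chi(x)=2x_1+x_2\bmod4,\qquad \ell(x)=x_2.$$
Both $\chi$ and $\ell$ are constant on half-rows, and
$$\chi(e_1)=2,\quad\chi(b)=1,\quad\chi(c)=-1,\qquad \ell(e_1)=0,\quad\ell(b)=\ell(c)=1.$$
Set $\tau(H)=-\infty$ if $\chi(H)\in\{2,3\}$, and $\tau(H)=\ell(H)$ otherwise.

The half-rows with $\chi\in\{2,3\}$ satisfy (1). If $\chi(H)=0$ take $u=b$, and if $\chi(H)=1$ take $u=c$. In both cases
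$$\tau(H+2u)=-\infty,\qquad\tau(H+u)=\ell(H)+1,\qquad\tau(H+2u+e_1)=\ell(H)+2,$$
so (2) holds.

*Case 2: all other boards.* Here $m=2$, and after a possible exchange of coordinates $S$ contains a vector $(\alpha,\beta)$ with $\beta\ge2$.

Index the rows by $y=x_2$, and write $y=j\beta+i$ with $0\le i<\beta$. Call row $y$ *near* if $i+j$ is even and *far* otherwise. Near rows will use the direction $e_2$, and far rows the direction $(\alpha,\beta)$. Adding $\beta$ to $y$ interchanges near and far.

We need a function $\sigma:\mathbf Z\to\mathbf Z/2\mathbf Z$ such that

(i) $\sigma(y+2\beta)=\sigma(y)+1$ for all $y$;

(ii) $\sigma(y+2)=\sigma(y)+1$ for near $y$;

(iii) for near $y$, either $\sigma(y+1)=\sigma(y)$, or else $y+1$ is near and $y-1$ is far.

If $\beta$ is odd, the near rows are the even ones, and $\sigma(y)=\lfloor y/2\rfloor$ will do.

If $\beta$ is even, put $\sigma(y)=\lfloor y/2\rfloor$ for $0\le y<\beta$ and $\sigma(y)=\lceil y/2\rceil$ for $\beta\le y<2\beta$, and extend by (i). The near rows in one period are
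$$0,2,\dots,\beta-2\qquad\text{and}\qquad\beta+1,\beta+3,\dots,2\beta-1.$$
For all but the last, the formulas give (ii) and $\sigma(y+1)=\sigma(y)$. For $y=2\beta-1$ we have $\sigma(y)=0$ and $\sigma(y+2)=\sigma(1)+1=1$, while $y+1$ is near and $y-1$ is far. So (i)–(iii) hold.

The *late* half of row $y$ is the one with $x_1\equiv\sigma(y)\pmod 2$, and it receives time $y$. Its partner, the *early* half, receives time
$$\begin{cases}-\infty&\text{if $y$ is far,}\\ y-\frac52&\text{if $y$ and $y-2$ are both near,}\\ y-\frac12&\text{if $y$ is near and $y-2$ is far.}\end{cases}$$
Early halves satisfy (1). Let $H$ be the late half of row $y$.

If $y$ is near, take $u=e_2$. By (ii), $H+2u$ is the early half of row $y+2$. Its time is $-\infty$ or $y-\frac12$, and its partner has time $y+2$. By (iii), $H+u$ has time at least $y+\frac12$. Hence (2) holds.

If $y$ is far, take $u=(\alpha,\beta)$. By (i), $H+2u$ is the early half of the far row $y+2\beta$. Its time is $-\infty$, and its partner has time $y+2\beta$. The half-row $H+u$ lies in the near row $y+\beta$. Its time is at least $y+\beta-\frac52>y$ if $\beta\ge3$, and at least $y+\frac32$ if $\beta=2$. Again (2) holds. ∎

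### 2.4. The Transfer Theorems

**Theorem 2 (Transfer Theorem).** *On any board other than the square board, every transfer $(X,Y)$ of an $n$-cube by $v$ satisfies*
$$n^m\le T(X,Y)\le n^m+O(n^{m-1}+|v|).$$

**Proof.** Some move must begin at each site of the cube. The upper bound follows from Claims 3 and 4 with $\varphi=0$. ∎

Since Theorem 2 permits arbitrary surroundings, we can apply it to one part of an army after another. The origin and destination may then have different shapes, and may overlap.

**Theorem 3 (Transfer Theorem for Solid Shapes).** *Suppose that the board is not the square board. Let $A,A'\subset\mathbf R^m$ be bounded sets whose boundaries have measure zero. Let $X_n$ and $Y_n$ be placements of equal size that differ from $nA\cap\mathbf Z^m$ and $nA'\cap\mathbf Z^m$, respectively, only within distance $o(n)$ of the boundaries of $nA$ and $nA'$. Then*
$$\lim_{n\to\infty}\frac{T(X_n,Y_n)}{n^m}=\operatorname{vol}(A\setminus A').$$

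**Proof.** We have
$$T(X_n,Y_n)\ge|X_n\setminus Y_n|=(\operatorname{vol}(A\setminus A')+o(1))\,n^m.$$

For the upper bound, fix $\delta>0$ and tile the lattice by cubes of side $\lfloor\delta n\rfloor$. We write $O_\delta$ when constants may also depend on $\delta$, $A$ and $A'$. Call a cube *mixed* if membership in $X_n$ or in $Y_n$ is not constant on it. For large $n$, every mixed cube lies within distance $O(\delta n)$ of the boundary of $nA$ or $nA'$. The mixed cubes therefore contain at most $\eta n^m$ sites, where $\eta\to0$ as $\delta\to0$.

Pair as many cubes as possible inside $X_n\setminus Y_n$ with cubes inside $Y_n\setminus X_n$. These two sets have equal size, so the cubes left unpaired in them contain at most $\eta n^m$ sites. There are $O_\delta(1)$ pairs, each at distance $O_\delta(n)$. Transferring them in turn by Theorem 2 costs at most $|X_n\setminus Y_n|+O_\delta(n^{m-1})$.

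The resulting placement differs from $Y_n$ only in the mixed and unpaired cubes. Join these by paths of total length $O_\delta(n)$. Theorem 1 then finishes the trip in $O(\eta n^m)+O_\delta(n)$ moves. Let $n\to\infty$ and then $\delta\to0$. ∎

## 3. THE SQUARE BOARD

The exception in Theorem 2 is a real one. To prove this we must allow for all trajectories, including those in which a few pieces move many times to help the others out.

### 3.1. A Potential Function

We use a potential function, in the spirit of the pagoda functions of peg solitaire (Berlekamp, Conway and Guy 1982). Ours counts local patterns instead of weighting sites.

A *run* of a placement $Z\subset\mathbf Z^2$ is a maximal horizontal or vertical string of occupied sites, so each piece belongs to two runs. Put
$$f(0)=0,\qquad f(1)=2,\qquad f(3)=0,\qquad f(k)=-2\ \text{ for }k=2\text{ and }k\ge4,$$
and define
$$\Psi(Z)=\#\{\text{cells that meet }Z\}+\sum_{\text{runs of }Z}f(\text{length}).$$
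Here all translates of $\{0,1\}^2$ count as cells. We have $\Psi(\emptyset)=0$, while for an $n\times n$ square $Q$ with $n\ge4$,
$$\Psi(Q)=(n+1)^2-4n=(n-1)^2.\tag{4}$$

**Claim 5.** *On the square board:*

(a) *Deleting or inserting one piece lowers $\Psi$ by at most $8$.*

(b) *A shift lowers $\Psi$ by at most $14$.*

(c) *Deleting a piece that is able to hop does not lower $\Psi$.*

**Proof.** Deleting a piece $z$ splits each of its two runs into parts of some lengths $i,j\ge0$. This changes the weight of that run by
$$\Delta(i,j)=f(i)+f(j)-f(i+j+1).$$
We have $\Delta(0,0)=\Delta(0,2)=-2$ and $\Delta(0,1)=\Delta(1,1)=4$. For $i+j\ge3$ we have $\Delta(i,j)=f(i)+f(j)+2$. Consequently, for all $i$ and $j$,
$$-2\le\Delta(i,j)\le4,\qquad\Delta(1,j)\ge2.\tag{5}$$
The total change in $\Psi$ is $\Delta_{\rm hor}+\Delta_{\rm ver}-q$, where $q\in\{0,\dots,4\}$ counts the cells containing $z$ and no other piece. By (5), the change lies between $-8$ and $8$. This proves (a).

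A shift is a deletion followed by an insertion at an adjacent site. By (5), the run weights fall by at most $4$ in the deletion and at most $8$ in the insertion. Two of the four cells containing the old site also contain the new one, so the number of cells that meet the placement falls by at most $2$. This proves (b).

For (c), suppose that $z$ can hop horizontally, the vertical case being the same. Its horizontal run splits into parts of lengths $1$ and $j$. If $j\ge1$, both horizontal neighbors are present, so $q=0$ and the change is at least $2-2=0$. If $j=0$, then $q\le2$ and the change is at least $4-2-2=0$. ∎

### 3.2. The Toll Theorem

**Theorem 4 (Toll Theorem).** *On the square board, if $Q$ is an $n\times n$ square and $|v|\ge2n$, then*
$$\frac87n^2-O(n)\ \le\ T(Q,Q+v)\ \le\ \frac43n^2+O(|v|).$$

**Proof.** For the upper bound, give the two halves of the row $x_2=y$ the times in Table I.

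**Table I.** A Schedule for the Square Board

| $y \bmod 3$ | Half with $x_1$ even | Half with $x_1$ odd |
|:-:|:-:|:-:|
| 0 | $y$ | $-\infty$ |
| 1 | $y-\frac12$ | $y$ |
| 2 | $-\infty$ | $y$ |

The earlier half of each row satisfies (1). For $y\equiv0$ and $y\equiv1$, the later half satisfies (2) with $u=e_2$. The toll rate is therefore at most $1/6$, and Claim 3 gives the upper bound.

For the lower bound, we may assume by symmetry that $Q=\{0,\dots,n-1\}^2$ and $v_2\ge2n$. We may also assume that $n\ge4$ and that an optimal trajectory has at most $2n^2$ moves.

The $n$ lines $x_2=n,\dots,2n-1$ lie between the squares. Among the lowest $\lfloor n/2\rfloor$ of them, choose a line $x_2=t$ on which only $O(n)$ moves begin. Among the highest $\lfloor n/2\rfloor$, choose a line $x_2=t'$ on which only $O(n)$ moves end. The half-planes $U=\{x_2\le t\}$ and $U'=\{x_2\ge t'\}$ are disjoint.

Let $E$ be the number of moves that end in $U$, and let $Z$ be the part of the current placement lying in $U$. We follow $\Psi(Z)$ along the trajectory, using Claim 5.

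- A move beginning outside $U$ leaves $Z$ unchanged unless it ends in $U$. In that case it lowers $\Psi(Z)$ by at most $8$.
- A shift beginning below the line $x_2=t$ ends in $U$, and lowers $\Psi(Z)$ by at most $14$.
- A jump beginning below that line makes its first hop over a piece of $Z$. Deleting the jumper therefore does not lower $\Psi(Z)$. If the jump ends in $U$, reinserting the jumper lowers $\Psi(Z)$ by at most $8$.
- A move beginning on the line lowers $\Psi(Z)$ by at most $8$, and by at most $8$ more if it ends in $U$.

Since $Z$ starts as $Q$ and ends empty, (4) gives $(n-1)^2\le14E+O(n)$. Thus
$$E\ge n^2/14-O(n).$$
Let $E'$ be the number of moves that begin in $U'$. Applying the same argument to the reversed trajectory and $U'$ gives $E'\ge n^2/14-O(n)$.

The half-plane $U$ loses $n^2$ pieces in all, so exactly $n^2+E$ moves begin in it. These are distinct from the moves that begin in $U'$. Hence
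$$T(Q,Q+v)\ge n^2+E+E'\ge\frac87n^2-O(n).\qquad∎$$

## 4. RESEARCH DIRECTIONS

Several questions remain open.

- What is the toll per piece on the square board? Theorem 4 confines it asymptotically between $1/7$ and $1/3$ when $2n\le|v|=o(n^2)$, but we have not shown that it converges. The lower bound uses only the first hop of each jump, and might improve if the rest of the lane were taken into account.
- When $m\ge3$, can the term $n^{m-1}$ be removed from Theorem 2?
- What happens when the distance is comparable to the number of pieces? The roads then account for a fixed share of the cost. An optimal trajectory must weigh the cost of paving against that of the crawling formations of turnpike theory.
- Do the transfer theorems survive on a bordered board, with the camps in its corners? Theorem 1 and the layout of the two roads would both have to respect the borders.
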